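# Weak Convergence of Multidimensional Empirical Processes of Strong Mixing Sequences up to the Exact Order of Brownian Variation

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider a strictly stationary sequence $\{\mathbf X_i,\ -\infty<i<\infty\}$ of random vectors in $E^p=[0,1]^p$, $p\ge1$, whose coordinates $X_{ij}$ are uniformly distributed. Write $\pi$ for the law of $\mathbf X_1$ and $F$ for its distribution function. With $\mathscr M_a^b=\sigma(\mathbf X_i,\ a\le i\le b)$, the strong mixing coefficients are

$$\alpha(n)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\mathscr M_{-\infty}^0,\ B\in\mathscr M_n^\infty\}.$$

Our only assumption on the dependence will be

$$\Lambda=\sum_{n\ge1}\alpha(n)<\infty. \tag{1}$$

The sequential and the ordinary empirical processes are

$$W_n^*(\mathbf t,u)=n^{-1/2}\sum_{i=1}^{[nu]}\big(1\{\mathbf X_i\le\mathbf t\}-F(\mathbf t)\big),\qquad W_n(\mathbf t)=W_n^*(\mathbf t,1),$$

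where $\mathbf t\in E^p$ and $0\le u\le1$. Their Gaussian counterparts are the centered process $W^*$ with

$$EW^*(\mathbf s,v)W^*(\mathbf t,u)=\min(u,v)\sum_{k=-\infty}^{\infty}\operatorname{Cov}\big(1\{\mathbf X_0\le\mathbf s\},1\{\mathbf X_k\le\mathbf t\}\big)$$

and $W=W^*(\cdot,1)$.

We shall measure these processes by their variation. A *grid* in $E^d$ is a product of $d$ finite partitions of $(0,1]$ into intervals $(a,b]$. Let $f$ be a function on $E^d$ which vanishes when some coordinate is $0$, and let $f(R)$ be its $d$-fold increment over a cell $R$. For an increasing function $\varphi$ put

$$v_\varphi(f)=\sup_{\text{grids}}\ \sum_R\varphi(|f(R)|).$$

This is the $\varphi$-variation in the sense of Vitali; for $d=1$ it is the usual $\varphi$-variation. We call $\varphi:[0,\infty)\to[0,\infty)$ a *Young function* if it is convex and vanishes exactly at $0$. In that case $\mathscr V_\varphi(E^d)$ denotes the space of those $f$ for which the norm

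$$\|f\|_\varphi=\inf\{c>0:\ v_\varphi(f/c)\le1\}$$

is finite. This norm dominates a multiple of the uniform norm. Weak convergence means convergence of the outer expectations of all bounded continuous functionals, with a Borel limit [17]. The critical function for our problem is

$$\psi(x)=x^2/L(x),\qquad L(x)=\log\log\max(1/x,\,e^e),\qquad\psi(0)=0. \tag{2}$$

Taylor [16] showed that $\psi$ gives the exact order of variation of the Brownian path.

In the Skorokhod topology, Yoshihara [18] obtained the convergence of $W_n$ and $W_n^*$ when $\alpha(n)=O(n^{-a})$, with $a>5/2$ for $p=1$ and $a>3p/2$ for $p\ge2$. For $W_n$ the requirement was lowered to $a>1+\sqrt2$ by Shao and Yu [15] when $p=1$, and to $a>1$ in every dimension by Rio [14, Chapter 7]. Bücher [2] reached $a>1$ for $W_n^*$. A recent theorem of Dedecker, Kroll, Merlevède and Wendler [3] shows that under (1) the convergence of $W_n$ in the uniform norm is equivalent to that of $W_n^*$.

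For independent observations and $p=1$, stronger norms have been studied. Dudley [6] proved that the $r$-variation of $W_n$ is bounded in probability for $r>2$, and Huang and Dudley [8] found the rate of Gaussian approximation in that norm. Qian [13] showed that the $2$-variation has order $\log\log n$.

The purpose of this paper is to reach the critical function $\psi$ under condition (1), in every dimension. We prove that the expected $\psi$-variations of $W_n$ and $W_n^*$ are bounded. For every sequence satisfying (1), weak convergence in $\mathscr V_\varphi$ holds if $\varphi/\psi\to0$ at the origin, and fails if $\varphi/\psi$ stays away from $0$ there (Theorems 1 and 2). No nonsummable mixing rate can replace (1).

## 2. Weak Convergence of Empirical Processes in Variation Norms

The first theorem weakens the hypothesis and strengthens the conclusion of Theorem 1 in [18] and of the corresponding theorems in [14] and [15].

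**Theorem 1.** *Let $p\ge1$, and let the sequence $\{\mathbf X_i\}$ of Section 1 satisfy (1). Then $W$ has a continuous version, and the following assertions hold.*

(i) *$\sup_nEv_\psi(W_n)\le K$, where $K<\infty$ depends only on $p$ and $\Lambda$.*

(ii) *If $\varphi$ is a Young function with $\lim_{x\downarrow0}\varphi(x)/\psi(x)=0$, then $W$ is a tight random element of $\mathscr V_\varphi(E^p)$, and $W_n$ converges weakly to $W$ in this space.*

(iii) *If $\varphi$ is a Young function with $\liminf_{x\downarrow0}\varphi(x)/\psi(x)>0$, then $W_n$ does not converge weakly in $\mathscr V_\varphi(E^p)$.*

For example, if $\varphi(x)=x^2(\log\log(1/x))^{-\gamma}$ near $0$, convergence takes place if and only if $\gamma>1$. Each of these norms is stronger than every $r$-variation norm with $r>2$.

The same threshold applies when the variation is taken in the time parameter as well. This strengthens Theorem 2 in [18] and the theorem in [2].

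**Theorem 2.** *Under the hypotheses of Theorem 1, all its conclusions hold with $W_n^*$, $W^*$ and $E^{p+1}$ in place of $W_n$, $W$ and $E^p$.*

As a consequence, Qian's upper bound extends to mixing vectors. By [13], its order is attained for independent observations.

**Corollary.** *Under the hypotheses of Theorem 1, there is a constant $K$, depending only on $p$ and $\Lambda$, such that for $n\ge16$*

$$E\sup_{\text{grids}}\sum_RW_n^*(R)^2\le K\log\log n .$$

Finally, (1) is the weakest possible condition on the rate of mixing. Counterexamples of this kind are known for the central limit theorem [1, 5]. We include a short one which needs no regularity of the rate.

**Proposition.** *Let $1\ge\bar\alpha(n)\downarrow0$ and $\sum\bar\alpha(n)=\infty$. For every $p\ge1$ there is a strictly stationary sequence of vectors, uniformly distributed on $E^p$, such that $\alpha(n)\le\bar\alpha(n)$ for all $n\ge1$ and $W_n(\frac12,1,\dots,1)$ is not bounded in probability.*

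## 3. Proofs

Until the proof of the Proposition we assume (1). The letter $K$ stands for finite constants depending only on $p$ and $\Lambda$. Let $\mathbb D=\{1,2,4,\dots\}$, and for $h\in\mathbb D$ put

$$a(h)=\sum_{\tau\in\mathbb D,\ \tau\ge h}(h\tau)^{1/2}\alpha(\tau),\qquad b(h)=\sum_{k\in\mathbb D}\frac{a(kh)}k .$$

Since $\alpha$ is nonincreasing, $\sum_{\tau\in\mathbb D}\tau\alpha(\tau)\le2\Lambda$. Hence

$$\sum_{h\in\mathbb D}\big(a(h)+b(h)\big)\le K. \tag{3}$$

For a Borel set $B\subset\{1,\dots,n\}\times E^p$ let

$$S(B)=\sum_{i=1}^n\big(1_B(i,\mathbf X_i)-E1_B(i,\mathbf X_i)\big),\qquad z_i(B)=1_B(i,\mathbf X_i)+E1_B(i,\mathbf X_i).$$

Thus $S$ is a signed measure of total variation at most $2n$. The first coordinate is called time. The letter $A$ denotes an interval of integers in $[1,n]$, possibly empty, and its length $|A|$ is its cardinality. We abbreviate $B\cap(A\times E^p)$ to $B\cap A$. A *box* is a set $A\times\prod_{l=1}^p(s_l,t_l]$. We put

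$$V(B)=\sup\Big(\sum_R|S(B\cap R)|^3\Big)^{1/3},$$

where the supremum is over finite families of disjoint boxes. All suprema over boxes below may be restricted to rational endpoints, by approximation from the right, and so are measurable.

The plan is as follows. Lemma 2 factorizes events occurring at separated times, simultaneously for many sets. Lemmas 3 and 4 bound $EV^2$ by a measure, with no logarithmic loss. We then split $S$ into truncated block sums and a remainder. The remainder is estimated for boxes of all shapes at once (Lemma 5). For the truncated part, the mixing error is small enough to be summed over the shapes (Lemma 6).

The first lemma is a known covariance inequality; see Dehling and Philipp [4].

**Lemma 1.** *Let $\xi$ and $\eta$ be random vectors in a Euclidean space, measurable with respect to $\mathscr M_{-\infty}^i$ and $\mathscr M_{i+\tau}^\infty$, with $|\xi|\le c$ and $|\eta|\le c'$. Then, whatever the dimension,*

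$$|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le Kcc'\alpha(\tau).$$

*Proof.* By approximation, we may suppose that $\xi$ and $\eta$ are constant on the events of finite partitions $\{C_k\}$ and $\{C_l'\}$ taken from the two $\sigma$-algebras. Let $m_{kl}=P(C_k\cap C'_l)-P(C_k)P(C'_l)$. For all signs $\varepsilon_k,\varepsilon'_l$ we have $|\sum m_{kl}\varepsilon_k\varepsilon_l'|\le4\alpha(\tau)$. Grothendieck's inequality [11] states that such a bound persists, up to an absolute factor, when the products of signs are replaced by inner products of vectors of norm at most one. ∎

A *packing* is a finite family of Borel sets $B_J$ with weights $c_J\ge0$ such that $\sum_Jc_J1_{B_J}\le1$. For a packing, $\sum_Jc_Jz_i(B_J)\le2$ for every $i$.

We use two kinds of random functions of the interval $A$. Both are required to vanish at the empty interval, to be nondecreasing in $A$, and to be $\sigma(\mathbf X_i,\ i\in A)$-measurable at $A$.

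* Such a function $f$ is an *$h$-score on $B$* if $f\le1$ and $f(A')-f(A)\le h^{-1}\sum_{i\in A'\setminus A}z_i(B)$ whenever $A\subset A'$.
* Such a function $Z$ is a *load on $B$* if $Z(\{i\})\le z_i(B)$ and $Z(A\cup A')\le Z(A)+Z(A')$ for adjacent intervals. An example is $Z(A)=V(B\cap A)$.

Given a gap $g\in\mathbb D$, define

$$(f_1*\cdots*f_m)(A)=\max f_1(A_1)\cdots f_m(A_m).$$

The maximum is over nonempty intervals $A_1,\dots,A_m\subset A$ with $\min A_{k+1}-\max A_k\ge g$, and it is $0$ if there are none. This product of $h$-scores on $B$ is again an $h$-score on $B$. Indeed, an index added at one end of $A$ can belong only to the first or the last interval, and it can be deleted from that interval at a cost of at most $z_i(B)/h$.

**Lemma 2.** *Let $(B_J,c_J)$ be a packing and let $g,h\in\mathbb D$. If $f_{J,1},\dots,f_{J,m}$ are $h$-scores on $B_J$, then*

$$\sum_Jc_JE(f_{J,1}*\cdots*f_{J,m})[1,n]\le\sum_Jc_J\prod_{k=1}^mEf_{J,k}[1,n]+Km\,\frac{n}{h^2}\Big(\frac hg\Big)^{1/2}a(g). \tag{4}$$

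*If $Z_J$ is a load on $B_J$, then*

$$\sum_Jc_JP(Z_J[1,n]>6h)\le\sum_Jc_JP(Z_J[1,n]>h)^2+K\frac n{h^2}\,a(h). \tag{5}$$

Inequality (5) is modelled on that of Hoffmann-Jørgensen [7]. Its error term does not depend on the number of sets.

*Proof.* First take two scores $f_J,f_J'$. For $\tau\in\mathbb D$, $\tau\ge g$, put

$$\xi_J(i)=f_J[1,i]-f_J[1,i-1],\qquad\eta_J(i,\tau)=f'_J[i+\tau,n]-f'_J[i+2\tau,n].$$

These variables are nonnegative, and by monotonicity

$$(f_J*f'_J)[1,n]=\max_if_J[1,i]\,f'_J[i+g,n]\le\sum_i\xi_J(i)f_J'[i+g,n]=\sum_{i,\tau}\xi_J(i)\eta_J(i,\tau).$$

Since $z_i\le2$ and $\eta_J\le1$, the packing property gives

$$\sum_Jc_J\xi_J(i)^2\le4/h^2,\qquad\sum_Jc_J\eta_J(i,\tau)^2\le2\tau/h .$$

By Lemma 1, therefore,

$$\sum_Jc_J\operatorname{Cov}(\xi_J(i),\eta_J(i,\tau))\le Kh^{-3/2}\tau^{1/2}\alpha(\tau).$$

Also $\sum_{i,\tau}E\xi_J(i)\,E\eta_J(i,\tau)\le Ef_J[1,n]\,Ef_J'[1,n]$. Summation over $i$ and $\tau$ proves (4) for $m=2$. For larger $m$, apply this case to $f_{J,1}*\cdots*f_{J,m-1}$ and $f_{J,m}$, and continue by induction with the weights $c_JEf_{J,m}[1,n]\le c_J$.

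For (5), take $g=h$ and $f_J=\min\{1,(Z_J/h-1)_+\}$. This is an $h$-score with $Ef_J[1,n]\le P(Z_J[1,n]>h)$. Suppose that $Z_J[1,n]>6h$, and let $i$ be the first index with $Z_J[1,i]\ge2h$. Then $Z_J[1,i]\le2h+2$, and the next $h-1$ indices carry at most $2h-2$. Hence $Z_J[i+h,n]>2h$, so that $(f_J*f_J)[1,n]=1$. Now (5) follows from (4). ∎

**Lemma 3.** *For every packing, $\sum_Jc_JEV(B_J)^2\le Kn$.*

The starting point of the proof is a weighted form of Rio's variance bound for partitions [14, Chapter 7]. Subdivision according to a superadditive function is a standard device for maximal inequalities; compare [12].

*Proof.* We begin with a consequence of (5). Let $Y_J=Z_J[1,n]$ for loads on the sets of a packing, and let $\sigma_J^2=EY_J^2$. For $\lambda\ge1$,

$$Y_J^21\{Y_J>\lambda\sigma_J\}\le6Y_J+144\sum_{h\in\mathbb D,\ 12h\ge\lambda\sigma_J}h^21\{Y_J>6h\}.$$

Here $\sum c_JY_J\le2n$. For each $h$, apply (5) to those $J$ with $\lambda\sigma_J\le12h$, and use $P(Y_J>h)^2\le\sigma_J^4/h^4$. With (3) this gives

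$$\sum_Jc_JEY_J^21\{Y_J>\lambda\sigma_J\}\le K\lambda^{-2}\sum_Jc_J\sigma_J^2+Kn. \tag{6}$$

By monotone convergence, we may restrict the spatial endpoints of boxes to a finite set containing $0$ and $1$, provided the bound does not depend on that set. Each of the $p+1$ axes then consists of finitely many indivisible intervals, which we call atoms. Define $V_k$ as $V$, but using only boxes whose sides after the $k$-th are whole axes. Thus $V_0(B)=|S(B)|$ and $V_{p+1}=V$. For $k\ge1$ the time side is free, so $A\mapsto V_k(B\cap A)$ is a load on $B$.

We prove the assertion for $V_k$ by induction. For $k=0$, expand the squares and apply Lemma 1 to the vectors $(c_J^{1/2}1_{B_J}(i,\mathbf X_i))_J$.

Let $k\ge1$. For an interval $I$ of the $k$-th axis, let $B_J^I$ be the part of $B_J$ with $k$-th coordinate in $I$. Let $\omega_J(I)$ be the maximum of $\sum_{I'}EV_k(B_J^{I'})^2$ over all partitions of $I$ into intervals $I'$. The function $\omega_J$ is finite and superadditive. It suffices to bound

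$$\Theta=\sum_Jc_J\,\omega_J(\text{whole axis}).$$

For each $J$ choose a partition $\{I\}$ of the axis which attains the maximum. Fix an integer $M\ge1$. Each $I$ can be divided into at most $2M+1$ intervals $I'$, each of which is either an atom or *light*, meaning that $\omega_J(I')\le\omega_J(I)/M$. To see this, remove from the left the longest light interval, possibly empty, and then one more atom, and repeat. Each complete step removes an interval on which $\omega_J$ exceeds $\omega_J(I)/M$, so there are at most $M$ such steps.

The $k$-th side of a box contains some of the $I'$, and partially covers at most two others. These two are not atoms, so they are light. Moreover, disjoint boxes whose $k$-th sides all contain $I'$ remain disjoint when those sides are extended to the whole axis. Minkowski's inequality therefore gives

$$V_k(B_J^I)\le\sum_{I'}V_{k-1}(B_J^{I'})+2\Big(\sum_{I'\text{ light}}Y_{I'}^3\Big)^{1/3},\qquad Y_{I'}=V_k(B_J^{I'}). \tag{7}$$

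With $\sigma_{I'}^2=EY_{I'}^2$ we have $\sum_{\text{light}}\sigma_{I'}^3\le M^{-1/2}\omega_J(I)^{3/2}$. Consequently

$$\Big(\sum_{\text{light}}Y_{I'}^3\Big)^{2/3}\le2\lambda^2M^{-1/3}\omega_J(I)+2\sum_{\text{light}}Y_{I'}^21\{Y_{I'}>\lambda\sigma_{I'}\}.$$

Square (7), take expectations, and sum over $I$ and $J$ with the weights $c_J$. All the sets $B_J^{I'}$, with these weights, form a packing. The induction hypothesis and (6) yield

$$\Theta\le KMn+K\big(\lambda^2M^{-1/3}+\lambda^{-2}\big)\Theta .$$

Choose first $\lambda$ and then $M$ so that the coefficient of $\Theta$ is at most $1/2$. Then $\Theta\le Kn$. ∎

**Lemma 4.** *There is a measure $\mu$ on $E^p$, independent of $n$ and absolutely continuous with respect to $\pi$, such that $\mu(E^p)\le K$ and*

$$EV(A\times C)^2\le|A|\,\mu(C) \tag{8}$$

*for all intervals $A$ and all Borel sets $C\subset E^p$.*

*Proof.* We use the separation argument familiar from Pietsch's domination theorem (see [11]). Put $\theta_m(C)=m^{-1}EV([1,m]\times C)^2$. Take closed sets $C_1,\dots,C_k$, positive integers $m_1,\dots,m_k$ and numbers $c_l\ge0$. Let $n=\prod m_l$, and for each $l$ divide $[1,n]$ into intervals of length $m_l$. Stationarity and Lemma 3 give a constant $K_0$ such that

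$$\sum_lc_l\theta_{m_l}(C_l)\le K_0\max_{\mathbf x}\sum_lc_l1_{C_l}(\mathbf x). \tag{9}$$

As $\mu$ ranges over the measures of mass $K_0$, the vectors $(\mu(C_l))_l$ form a polytope. If none of them dominated $(\theta_{m_l}(C_l))_l$ coordinatewise, a separating functional with nonnegative coefficients would contradict (9).

Hence the sets $\{\mu:\mu(C)\ge\theta_m(C)\}$, for $C$ closed and $m\ge1$, have the finite intersection property. They are closed in the weakly compact set of measures of mass $K_0$, so they have a common element $\mu_0$.

Let $\mu$ be the absolutely continuous part of $\mu_0$, and let $N$ be a $\pi$-null Borel set carrying the singular part. Given a Borel set $C$, choose closed sets $C_k\subset C\setminus N$ with $\pi(C\setminus C_k)\to0$. For fixed $m$, the total variation of $S$ on $[1,m]\times(C\setminus C_k)$ tends to $0$ in $L^2$. Thus

$$\theta_m(C)=\lim\theta_m(C_k)\le\limsup\mu_0(C_k)\le\mu(C).$$

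By stationarity this is (8). ∎

Let $\nu$ be the product of counting measure on $\{1,\dots,n\}$ with $\mu$. The next two lemmas use no property of $\mu$ except (8) and $\mu(E^p)\le K$. For $h\in\mathbb D$ define

$$D_h(B)=\sup\sum_R|S(B\cap R)|\,1\{|S(B\cap R)|>6h\},$$

again over finite families of disjoint boxes.

**Lemma 5.** *If $B_J$ are finitely many disjoint boxes with $\nu(B_J)\le\gamma$, then*

$$\sum_JED_h(B_J)\le K\,\frac nh\Big(b(h)+\frac\gamma{h^2}\Big).$$

*Proof.* Let $Z_k(B)$ be the supremum of $\sum|S(B\cap R)|$ over families of at most $k$ disjoint boxes. Then $A\mapsto Z_k(B\cap A)$ is a load on $B$, and $Z_k\le k^{2/3}V$. By (8),

$$P(Z_k(B_J)>kh)\le k^{-2/3}\nu(B_J)/h^2 .$$

Suppose that some terms $|S(B\cap R)|$, each greater than $6h$, have sum $x>0$. Choose $k\in\mathbb D$ with $6kh<x\le12kh$. Any $k$ of the terms, or all of them if there are fewer, have a sum greater than $6kh$. Hence

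$$D_h(B)\le\sum_{k\in\mathbb D}12kh\,1\{Z_k(B)>6kh\}.$$

Inequality (5), with $kh$ in place of $h$, now gives

$$\sum_JED_h(B_J)\le K\sum_{k\in\mathbb D}\Big(k^{-1/3}h^{-3}\sum_J\nu(B_J)^2+\frac{n\,a(kh)}{kh}\Big).$$

Since $\sum\nu(B_J)^2\le K\gamma n$, the lemma follows. ∎

Given $g,h\in\mathbb D$, divide $[1,n]$ into consecutive *windows* $Q$ of length $g$, the last possibly shorter. With $\chi(x)=\max(-6h,\min(x,6h))$, put

$$G(R)=\sum_Q\chi\big(S(R\cap Q)\big),\qquad G^*(B)=\sup_{R\text{ a box}}|G(R\cap B)|. \tag{10}$$

**Lemma 6.** *Let $T\ge1$ and $m\ge\max(T,2)$ be integers. If $B_J$ are finitely many disjoint boxes with $\nu(B_J)\le Th^2$, then*

$$\sum_JP\big(G^*(B_J)>132mh\big)\le K\frac n{h^2}\Big(2^{-m}+8^m(h/g)^{1/2}\Big).$$

*Proof.* Fix $B=B_J$ and let $Z(A)=G^*(B\cap A)$. This function is nondecreasing in $A$ and has three further properties.

* Adding an index $i$ increases it by at most $z_i(B)\le2$, because $\chi$ is $1$-Lipschitz.
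* $Z(A)\le12h$ if $|A|\le g$, because $A$ then meets at most two windows.
* $Z(A\cup A')\le Z(A)+Z(A')+18h$ for adjacent intervals, because at most one window is cut.

Divide the time side of $B$ into $T$ consecutive intervals $A_1,\dots,A_T$ of equal length, possibly zero, followed by fewer than $T$ indices. Then $\nu(B\cap A_l)\le h^2$ and

$$G^*(B)\le\sum_lZ(A_l)+20Th .$$

Since $|x-\chi(x)|\le x^2/h$, we have $Z(A_l)\le V(B\cap A_l)+h^{-1}\sum_QV(B\cap A_l\cap Q)^2$. By (8), $EZ(A_l)\le2\nu(B\cap A_l)^{1/2}$. The functions $f_l(A)=\min\{1,Z(A\cap A_l)/(16h)\}$ are therefore $h$-scores on $B$ with

$$Ef_l[1,n]\le\tfrac18\min\{1,\nu(B)^{1/2}/h\}. \tag{11}$$

Scan $A_l$ from the left. Skip $g-1$ indices, mark the shortest interval starting at the next index on which $Z\ge16h$, and repeat as long as possible. Suppose that $k_l$ intervals are marked. On each of them $Z\le18h$. There are at most $k_l+1$ skipped intervals, one final interval with $Z<16h$, and at most $2k_l+1$ cuts. Hence $Z(A_l)\le(66k_l+46)h$, and

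$$G^*(B)\le66h\Big(\sum_lk_l+T\Big).$$

If $G^*(B)>132mh$, at least $m$ intervals are marked. Then $(f_{l_1}*\cdots*f_{l_m})[1,n]=1$ for some $1\le l_1\le\dots\le l_m\le T$. There are at most $2^{m+T}\le4^m$ such sequences. For each of them, (4) and (11) bound the sum over $J$ of the probabilities of this event by

$$8^{-m}h^{-2}\sum_J\nu(B_J)+Kmnh^{-2}(h/g)^{1/2}.$$

Adding these bounds proves the lemma. ∎

We turn to the theorems. The map $f\mapsto f(\cdot,1)$ increases neither $v_\varphi$ nor $\|\cdot\|_\varphi$. It is therefore enough to prove (i) and (ii) for $W_n^*$, and (iii) for $W_n$.

*Proof of Theorems 1 and 2, part* (i). As in Taylor's argument [16], cells of ordinary size are charged to a measure, and the exceptional cells are counted.

*Step 1. Normalization and hulls.* The marginal distribution functions of $\mu+\pi$ are continuous and strictly increasing. Normalize them and use them to change the spatial coordinates. This preserves grids, the $\psi$-variation and the mixing coefficients. Then add Lebesgue measure to the image of $\mu+\pi$. We may thus suppose that (8) holds for a measure $\mu$ which dominates Lebesgue measure and whose marginals have constant density at most $K$. The marginals of $\pi$ play no further role in this part.

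Let $s$ be a power of two, with $s\ge1$ on the time axis and $s\le1$ on a spatial axis. The *standard intervals of scale $s$* are the intersections of the axis with $(ks,(k+2)s]$, $k\ge0$. Those with a given parity of $k$ are disjoint, and every interval of length at most $s$ lies in a standard interval of scale $s$. A *slab* is a box in which all sides but one are whole axes.

For $I=(t,t']$, with integer endpoints on the time axis, let $s$ be the least power of two with $s\ge|I|$. The *hull* $\hat I$ is the standard interval of this scale with $k=[t/s]$. Then $I\subset\hat I$ and $|\hat I|\le4|I|$. At most two intervals of a partition have the same pair $(s,k)$. The hull $\hat R$ of a box is the product of the hulls of its sides.

A grid in $E^{p+1}$ induces a grid of boxes $R$, and the increments of $W_n^*$ are the numbers $n^{-1/2}S(R)$. We ignore empty boxes. For every grid,

$$\sum_R\nu(\hat R)\le Kn. \tag{12}$$

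Indeed, let $N_l=\sum_I1_{\hat I}$, summed over the partition of the $l$-th spatial axis. By Hölder's inequality, the left side of (12) is at most

$$4n\int\prod_lN_l(t_l)\,d\mu(\mathbf t)\le Kn\prod_l\|N_l\|_{L^p[0,1]}.$$

If $f\ge0$ and $f^*$ is its uncentered Hardy–Littlewood maximal function, then

$$\int fN_l\le4\sum_I|I|\inf_If^*\le4\int_0^1f^*\le K\|f\|_{p'},$$

where $p'\in(1,\infty]$ is conjugate to $p$. Thus $\|N_l\|_p\le K$, which proves (12).

For a cell $R$ write $x=|S(R)|$. Its *contribution* is $x^2/L(x/\sqrt n)$, which is at most $x^2$. We divide the cells into classes. For each class we bound the total contribution by a random variable which does not depend on the grid and has expectation at most $Kn$. Each class consists of cells not treated earlier.

*Step 2. Extreme cells.* The cells with $x\le24$ contribute at most $48n$, since $\sum_R|S(R)|\le2n$. For the others, define $q\in\mathbb D$ and $\ell$ by

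$$6q<x\le12q,\qquad\ell=\ell(q)=\log_2(\sqrt n/q).$$

Note that $q\ge4$. The cells with a given $q$ contribute at most $12qD_q(\text{whole space})$. By Lemma 5, this has expectation at most $Kn(b(q)+n/q^2)$. Summing over $q>\sqrt n/4$ disposes of the cells with $\ell<2$.

Next consider the cells with a given $q$ which have a spatial side of length at most $2^{-3\ell}$, or a time side of length at most $n2^{-3\ell}$. They lie in slabs with a standard side, of $\nu$-measure at most $Kn2^{-3\ell}=Kq^22^{-\ell}$. These slabs can be taken from $2(p+1)$ fixed disjoint families. Lemma 5 bounds the expected contribution by $Kn(b(q)+2^{-\ell})$, and the sum of this over all $q$ with $\ell\ge2$ is at most $Kn$.

*Step 3. Ordinary cells.* For a remaining cell, let $\delta$ be the length of its shortest spatial side. Define $T\in\mathbb D$ by

$$2^T\le\min\{\ell,\ \log_2(q/\delta)\}<4^T. \tag{13}$$

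This is possible because the minimum is at least $2$. By (2),

$$T\le\log_2\ell\le KL(x/\sqrt n). \tag{14}$$

Let $\beta$ be the least element of $\mathbb D$ with $\beta\ge2p+5$, and put

$$m=\beta T,\qquad h=\frac q{64m}.$$

If $h<1$, then $x\le KT$, so by (14) the cell contributes at most $Kx$. These cells contribute at most $Kn$ in all.

If $\nu(\hat R)>Th^2$, then $x^2\le KT\nu(\hat R)$. By (14) and (12), these cells also contribute at most $Kn$.

*Step 4. Exceptional cells.* Fix $(q,T)$ with $h\ge1$, so that $h\in\mathbb D$. Consider the remaining cells with these parameters; they satisfy $\nu(\hat R)\le Th^2$. Put

$$\varepsilon_T=2^{-2^T},\qquad g=h\varepsilon_T^{-1/2}\in\mathbb D,$$

and define $G$ by (10). Since $x>6q$, either $|S(R)-G(R)|>3q$ or $|G(R)|>3q$.

Consider the first alternative. By (13), $\delta\le q\varepsilon_T$. So $R$ lies in a slab with a standard spatial side of scale $\min(1,q\varepsilon_T)$. The intersections $B$ of these slabs with the windows form $2p$ disjoint families, and

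$$\nu(B)\le Kgq\varepsilon_T\le KTh^2\varepsilon_T^{1/2}.$$

Since the cells are disjoint, $\sum_R|S(R)-G(R)|\le\sum_BD_h(B)$. In the present alternative $x^2\le48q|S(R)-G(R)|$. By Lemma 5 and (14), the expected contribution is at most

$$Kn\Big(\frac{T\,b(h)}{\log_2\ell(q)}+T^2\varepsilon_T^{1/2}\Big). \tag{15}$$

In the second alternative, $G^*(\hat R)>3q>132mh$. We claim that the scale of each side of $\hat R$ belongs to a set of at most $K4^T$ values, determined by $n$, $q$ and $T$. By (13) there are two cases.

* If $\ell<4^T$, then by Step 2 the spatial sides of $R$ have lengths in $(2^{-3\ell},1]$, and its time side has length in $(n2^{-3\ell},n]$.
* Otherwise $q/\delta<2^{4^T}$, and the spatial sides are longer than $2^{-4^T}$. The time side $A$ satisfies $|A|\delta^p\le\nu(\hat R)\le q^2$, so $1\le|A|\le2^{(p+2)4^T}$.

This proves the claim. The possible hulls thus fall into at most $K4^{(p+1)T}$ fixed families of disjoint boxes, according to their scales and parities. A member of one family serves as the hull of at most $2^{p+1}$ cells of a grid. By Lemma 6, the expected contribution in the second alternative is at most

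$$KnT^24^{(p+1)T}\big(2^{-\beta T}+8^{\beta T}\varepsilon_T^{1/4}\big). \tag{16}$$

*Step 5. Summation.* By (13), we need only sum over the pairs $(q,T)$ with

$$h\ge1,\qquad\ell(q)\ge2^T,\qquad\min\{\ell(q),\log_2q\}<4^T.$$

For each $T$ there are at most $K4^T$ such $q$. Since $\beta\ge2p+5$ and $\varepsilon_T$ decreases doubly exponentially, the sum of (16) and of the second term in (15) is at most $Kn$.

For the first term in (15), fix $h$, so that $q=64\beta Th$ is determined by $T$. Let $(q^*,T^*)$ be the admissible pair with the largest $T$. Every admissible pair with this $h$ has $q\le q^*$, and hence $\log_2\ell(q)\ge\log_2\ell(q^*)\ge T^*$. Therefore

$$\sum_T\frac T{\log_2\ell(q)}\le\sum_{T\in\mathbb D,\ T\le T^*}\frac T{T^*}\le2 .$$

The total is at most $Kn\sum_hb(h)\le Kn$, by (3). We have proved that $Ev_\psi(W_n^*)\le K$. ∎

*Proof of part* (ii). We first obtain convergence in the uniform norm. By Theorem 18.5.4 in [9], the normalized sums of a bounded, centered, stationary sequence satisfying (1) are asymptotically normal, with variance equal to the sum of the covariances. (If that sum is zero, they tend to zero in $L^2$.) Normalized sums over disjoint time intervals are asymptotically independent: deleting $[n^{1/4}]$ terms from each changes them by $o(1)$, and $\alpha([n^{1/4}])\to0$. With the Cramér–Wold device, this gives the convergence of the finite-dimensional distributions of $W_n^*$ to those of $W^*$.

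Let $\varepsilon,\eta>0$. Divide each axis of $E^{p+1}$ into $N$ equal parts, and consider the corresponding slabs $H$. The marginals of the measure in Lemma 4 have no atoms, so $\nu(H)\le\eta n$ for all $H$ if $N$ is large and $n\ge N$. At two points whose coordinates differ by at most $1/N$, the values of $W_n^*$ differ by at most $2(p+1)n^{-1/2}\max_HV(H)$. For large $n$ choose $h\in\mathbb D$ with $\varepsilon\sqrt n/12<h\le\varepsilon\sqrt n/6$. By (5) and (8),

$$P\big(\max_HV(H)>\varepsilon\sqrt n\big)\le K\big(\eta\varepsilon^{-4}+a(h)\varepsilon^{-2}\big),$$

and $a(h)\to0$ by (3). Thus $W_n^*$ is asymptotically equicontinuous. By [17, Section 1.5], $W^*$ has a continuous version, and $W_n^*$ converges weakly to it in $\ell^\infty(E^{p+1})$.

Now let $\mathscr K_M=\{f:v_\psi(f)\le M\}$. This set is uniformly closed. Since $\varphi/\psi$ is bounded on bounded intervals, it is contained in $\mathscr V_\varphi$. By part (i) and the portmanteau theorem, each of $W_n^*$ and $W^*$ lies outside $\mathscr K_M$ with probability at most $K/M$.

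The function $\psi$ is increasing and satisfies $\psi(2x)\le K\psi(x)$. Hence, for $f,f'\in\mathscr K_M$ and $\varepsilon>0$,

$$v_\varphi\Big(\frac{f-f'}\varepsilon\Big)\le C_\varepsilon M\sup\Big\{\frac{\varphi(x)}{\psi(x)}:\ 0<x\le\frac{2^{p+1}\|f-f'\|_\infty}\varepsilon\Big\},$$

where $C_\varepsilon$ depends only on $\varepsilon$. It follows that $\|\cdot\|_\varphi$ and the uniform norm induce the same topology on $\mathscr K_M$. Intersecting $\mathscr K_M$ with uniformly compact sets shows that $W^*$ is a tight Borel element of $\mathscr V_\varphi$.

Finally, let $\Phi$ be continuous on $\mathscr V_\varphi$ with $|\Phi|\le1$. By Tietze's theorem, its restriction to $\mathscr K_M$ has a continuous extension $\Phi_M$ to $\ell^\infty(E^{p+1})$ with $|\Phi_M|\le1$. The outer expectation of $\Phi_M(W_n^*)$ tends to $E\Phi_M(W^*)$. Replacing $\Phi_M$ by $\Phi$ changes each of these quantities by at most $K/M$. Let $M\to\infty$. ∎

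*Proof of part* (iii). For an interval $I$, write $f(I)$ for the increment of $t\mapsto f(t,1,\dots,1)$ over $I$. Put

$$v_0(f)=\lim_{\delta\downarrow0}\ \sup\sum_I\psi(|f(I)|),$$

where the supremum is over finite families of disjoint intervals of length at most $\delta$. We first show that

$$P(v_0(W)>0)>0. \tag{17}$$

Let $I$ run through the dyadic intervals of length $2^{-j}$, and let $g_I$ be measurable functions with $|g_I|\le1_I$. With the convention $\alpha(0)=1$, Lemma 1 gives

$$\Big|\sum_I\operatorname{Cov}\big(1_I(X_{01}),g_I(X_{k1})\big)\Big|\le K\alpha(|k|). \tag{18}$$

Put $\xi_j(t)=2^{j/2}W(I)$ for $t\in I$. For $j'>j$, take $g_I=\sum\pm1_{I'}$, where $I'$ runs through the dyadic subintervals of $I$ of length $2^{-j'}$ and the sign is that of $EW(I)W(I')$. Summing (18) over $k$, we obtain

$$\int_0^1|E\xi_j(t)\xi_{j'}(t)|\,dt\le K2^{-(j'-j)/2}. \tag{19}$$

The covariance of $1_I(X_{01})$ and $1_I(X_{k1})$ equals $2^{-j}-4^{-j}$ for $k=0$, and is at least $-4^{-j}$ for every $k$. Using (18) with $g_I=\pm1_I$ for $|k|>j$, we find

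$$\int_0^1\big(1-E\xi_j(t)^2\big)_+dt\le(2j+1)2^{-j}+K\sum_{k>j}\alpha(k)\longrightarrow0. \tag{20}$$

Consider the levels $j=N,2N,\dots,N^2$. By (19), (20) and Markov's inequality, the following holds for all $t$ outside a set whose measure tends to $0$ as $N\to\infty$. At least $N/2$ of the variables $\xi_j(t)$ have variance at least $1/2$, and all covariances between different levels are at most $1/4$. For such $t$ we have at least $N/2$ jointly Gaussian variables at mutual $L^2$-distances at least $2^{-1/2}$.

Sudakov's minoration bounds their expected maximum below by an absolute multiple of $(\log N)^{1/2}$. The $L^1$ and $L^2$ norms of a Gaussian seminorm are comparable; see [10, Chapter 3] for both facts. The Paley–Zygmund inequality then gives an absolute $c>0$ with

$$P\big(\max_j|\xi_j(t)|\ge c(\log N)^{1/2}\big)\ge c .$$

Let $\lambda_N$ be the Lebesgue measure of the set of $t$ for which this event occurs. Then $E\lambda_N\ge c/2$ for large $N$. The set in question is the union of those dyadic intervals $I$, at the chosen levels, for which $|W(I)|\ge c(|I|\log N)^{1/2}$. Since $|I|\ge2^{-N^2}$, each of them satisfies $\psi(|W(I)|)\ge c'|I|$, with an absolute $c'>0$. The maximal ones are disjoint and have the same union. Thus $v_0(W)\ge c'\limsup\lambda_N$. As $\lambda_N\le1$, Fatou's lemma gives (17).

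Let $\mathscr B$ be the closure in $\mathscr V_\varphi(E^p)$ of the functions of finite Vitali $1$-variation. Every $W_n$ belongs to $\mathscr B$. We claim that $v_0(f)=0$ for every continuous $f\in\mathscr B$.

Given $0<\varepsilon<1/2$, choose $f'$ of finite $1$-variation with $\|f-f'\|_\varphi<\varepsilon$. The intervals with $|f(I)|\le2|f'(I)|$ contribute at most $2\max|f(I)|\sum|f'(I)|$ to the sum defining $v_0$, and this tends to $0$ with $\delta$. By hypothesis, $\psi\le C\varphi$ near the origin for some $C$. For small $\delta$, the other intervals therefore contribute at most $Cv_\varphi(2(f-f'))$, which is at most $2C\varepsilon$ by convexity. This proves the claim.

Suppose that $W_n$ converged weakly in $\mathscr V_\varphi$. By the convergence in the uniform norm proved above, the limit would be a continuous version of $W$. By the portmanteau theorem, it would belong to $\mathscr B$ almost surely. This contradicts (17). ∎

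*Proof of the Corollary.* The cells with $|S(R)|\le1$ contribute at most $n^{-1}\sum|S(R)|\le2$. On the others, $W_n^*(R)^2\le L(n^{-1/2})\,\psi(|W_n^*(R)|)$. Apply part (i) of Theorem 2. ∎

*Proof of the Proposition.* Let $\mathbf U_s$ and $\rho_s$, $s\in\mathbb Z$, be mutually independent. Each $\mathbf U_s$ is uniform on $E^p$, and each $\rho_s$ has the law of $\rho$, where

$$P(\rho=m)=\frac{\bar\alpha(m)-\bar\alpha(m+1)}m\qquad(m\ge2).$$

The remaining mass, at least $1/2$, is placed at $1$. Then $E\rho<\infty$ and $E\rho^2=\infty$. Define

$$s(i)=\min\{s\le i:\ s+\rho_s>i\},\qquad\mathbf X_i=\mathbf U_{s(i)}.$$

The minimum exists almost surely by the Borel–Cantelli lemma. The sequence is stationary, and each term is uniform on $E^p$.

Unless $s+\rho_s>n$ for some $s\le0$, the vectors $\mathbf X_i$, $i\ge n$, coincide with those constructed from the indices $s\ge1$ alone. The latter are independent of $\mathscr M_{-\infty}^0$. Hence

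$$\alpha(n)\le\sum_{m\ge n}P(\rho>m)\le E\rho1\{\rho>n\}\le\bar\alpha(n).$$

Let $k\ge0$ and $s\le0$. If $s+\rho_s>k$ and $s'+\rho_{s'}\le s$ for all $s'<s$, then $s(0)=s(k)=s$. Therefore

$$P(s(0)=s(k))\ge\prod_{m\ge1}P(\rho\le m)\cdot\sum_{m\ge k}P(\rho>m).$$

The product is positive and $E\rho^2=\infty$, so the sum of these probabilities over $k$ diverges. Let $N_s$ be the number of $i\in[1,n]$ with $s(i)=s$. The ergodic theorem, applied to $1\{s(i)=s(i+k)\}$ for each $k$, shows that $n^{-1}\sum_sN_s^2\to\infty$ almost surely.

Given all the $\rho_s$, the variable $2n^{1/2}W_n(\frac12,1,\dots,1)$ has the form $\sum_s\pm N_s$ with independent symmetric signs. By the Paley–Zygmund inequality, its square is at least $\frac12\sum_sN_s^2$ with conditional probability at least $1/12$. Hence $W_n(\frac12,1,\dots,1)$ is not bounded in probability. ∎

## References

1. Bradley, R.C.: On quantiles and the central limit question for strongly mixing sequences. J. Theoret. Probab. **10**, 507–555 (1997)
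2. Bücher, A.: A note on weak convergence of the sequential multivariate empirical process under strong mixing. J. Theoret. Probab. **28**, 1028–1037 (2015)
3. Dedecker, J., Kroll, M., Merlevède, F., Wendler, M.: The empirical process of strongly mixing data. arXiv:2612.26461 (2026)
4. Dehling, H., Philipp, W.: Almost sure invariance principles for weakly dependent vector-valued random variables. Ann. Probab. **10**, 689–701 (1982)
5. Doukhan, P., Massart, P., Rio, E.: The functional central limit theorem for strongly mixing processes. Ann. Inst. H. Poincaré Probab. Statist. **30**, 63–82 (1994)
6. Dudley, R.M.: Fréchet differentiability, $p$-variation and uniform Donsker classes. Ann. Probab. **20**, 1968–1982 (1992)
7. Hoffmann-Jørgensen, J.: Sums of independent Banach space valued random variables. Studia Math. **52**, 159–186 (1974)
8. Huang, Y.-C., Dudley, R.M.: Speed of convergence of classical empirical processes in $p$-variation norm. Ann. Probab. **29**, 1625–1636 (2001)
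9. Ibragimov, I.A., Linnik, Yu.V.: Independent and stationary sequences of random variables. Groningen: Wolters-Noordhoff 1971
10. Ledoux, M., Talagrand, M.: Probability in Banach spaces. Berlin: Springer 1991
11. Lindenstrauss, J., Pełczyński, A.: Absolutely summing operators in $\mathscr L_p$-spaces and their applications. Studia Math. **29**, 275–326 (1968)
12. Móricz, F., Serfling, R.J., Stout, W.F.: Moment and probability bounds with quasi-superadditive structure for the maximum partial sum. Ann. Probab. **10**, 1032–1040 (1982)
13. Qian, J.: The $p$-variation of partial sum processes and the empirical process. Ann. Probab. **26**, 1370–1383 (1998)
14. Rio, E.: Théorie asymptotique des processus aléatoires faiblement dépendants. Berlin: Springer 2000
15. Shao, Q.-M., Yu, H.: Weak convergence for weighted empirical processes of dependent sequences. Ann. Probab. **24**, 2098–2127 (1996)
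16. Taylor, S.J.: Exact asymptotic estimates of Brownian path variation. Duke Math. J. **39**, 219–241 (1972)
17. van der Vaart, A.W., Wellner, J.A.: Weak convergence and empirical processes. New York: Springer 1996
18. Yoshihara, K.: Weak convergence of multidimensional empirical processes for strong mixing sequences of stochastic vectors. Z. Wahrscheinlichkeitstheorie verw. Gebiete **33**, 133–137 (1975)
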